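# Two-Port Passivity and Sharp Stiffness Limits of Series Damped Elastic Actuation with Force-Preserving Virtual Couplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series damped elastic actuation (SDEA) under velocity-sourced impedance control needs a virtual coupler to be two-port passive. Mengilli, Caliskan, Orhan and Patoglu have given necessary and sufficient conditions for a spring-damper coupler. For the same linear continuous-time device model, we give *necessary and sufficient conditions for causal couplers of any order, including nonlinear and time-varying ones*, provided that the coupler passes the environment force unchanged to the force controller. A series coupler yields passivity if and only if the device satisfies one polynomial inequality and the coupler is the sum of a passive operator and an explicit filter of order at most three. For a device that is stable in isolation, some coupler yields passivity if and only if null impedance is rendered passively. Physical damping is therefore necessary for series couplers but not in general. Under a strict form of null-impedance passivity, we determine the largest quasi-static stiffness in each class and a linear coupler that attains it. For the actuator of the earlier study without feed-forward, the maximum rises from 408.5 N·m/rad to 587.4 N·m/rad with a series coupler and to 736.5 N·m/rad with a general one.

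## I. Introduction

A robot in physical contact with a person must stay stable although the dynamics of that person are unknown. Passivity at the interaction port is the usual way to guarantee this [2]. In haptic rendering the virtual environment may be unknown too, so one asks that the controlled device be passive as a two-port.

Series elastic actuation (SEA) obtains accurate force control by placing a spring between motor and load, and SDEA adds a damper across that spring. Under velocity-sourced impedance control (VSIC), neither is two-port passive without a virtual coupler. The coupler then limits the stiffness that the operator can feel.

Mengilli *et al.* [1, Theorem 5] have characterized two-port passivity for the Voigt coupler, a spring and a damper in parallel. They list more general couplers and other control architectures as future work. Their result leaves open how much of the stiffness limit is due to the device and how much to the form of the coupler.

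*Contributions:* We settle this question for causal couplers that pass the environment force unchanged to the force controller.

- Theorem 1 characterizes all series couplers that give two-port passivity, over the whole range of device parameters in [1]. The Voigt coupler is a special case.
- Theorem 2 removes the series restriction. It applies to any rational control architecture that is stable in isolation.
- Theorem 3 gives the exact quasi-static stiffness limit of each class for stable devices without steady-state force error. Theorem 4 evaluates these limits for VSIC under a strict positivity condition. The factor gained over the best Voigt coupler can be arbitrarily large.

For SDEA under the same positivity condition, we also find the limit for linear series couplers under absolute stability, and we bound what a filter in the force path can add.

*Outline:* Section II surveys earlier work, and Sections III and IV fix the tools and the model. Section V treats passivity and Section VI treats stiffness. Section VII gives numerical values, which are followed by a discussion and a conclusion. The Appendix contains the proofs.

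## II. Related Work

### A. Coupled Stability of SEA and SDEA

Vallery *et al.* [3] have shown that SEA under VSIC cannot passively render a spring stiffer than its physical one. Tosun and Patoglu [4] have found the exact one-port conditions, and have observed that the stability test is essentially implied by the real-part test. Mengilli *et al.* have studied the passivity of SDEA further in [5]; see also the thesis [6].

Kenanoglu and Patoglu [7] have proved that the physical stiffness bounds every causal controller of SEA, and that parallel damping relaxes this bound. They have later treated the inherent damping of the elastic element [8]. Albu-Schäffer *et al.* [9] and Calanca *et al.* [10] have obtained passive behavior by closing the impedance loop on motor-side motion. That collocated design reappears below as a special case of the optimal coupler.

### B. Two-Port Analyses and Virtual Couplers

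Colgate *et al.* [11] have introduced the virtual coupler. Adams and Hannaford [12] have read Llewellyn's criterion as a frequency-wise lower bound on the real part of the coupler, and have tuned a spring and a damper to meet it. Our treatment of series couplers starts from their idea.

Griffiths *et al.* [13] have studied trade-offs of two-port couplers. Numerical designs based on matrix inequalities appear in [14], [15], and Hannaford and Ryu [16] have enforced passivity with nonlinear time-domain control. The closest work is [1], from which we take the model and the numerical example.

### C. Network Synthesis and Recoverable Energy

Recovering a network function from its real part, and the associated integral relations, are classical [17]. Our proof of Theorem 2 uses the idea behind the available storage of Willems [18] and the recoverable work of Breuer and Onat [19]. The existence part of that theorem can also be derived from the positive real lemma. To our knowledge, the descriptions of all couplers and the sharp stiffness limits are new.

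## III. Preliminaries

### A. Transfer Functions

All transfer functions are real-rational. We call one *stable* if it is proper and its poles lie in the open left half plane. We write $X^*(s)=X(-s)$ and $\|X\|^2=\frac1{2\pi}\int_{\mathbb R}|X(j\omega)|^2d\omega$. The symbol $[X]_+$ denotes the sum of the partial fractions of $X$ at its poles in the open left half plane. For $X\in L^2$, this is the orthogonal projection onto the Hardy space $H^2$.

Let $\varphi(\omega)=P(j\omega)$ be real, even, rational and bounded. Then
$$\mathcal R[\varphi]=P(\infty)+2[P]_+$$
is the unique stable function with real part $\varphi$ on the imaginary axis. Every stable $Y$ satisfies Poisson's formula
$$Y(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma\,\mathrm{Re}\,Y(j\omega)}{\sigma^2+\omega^2}\,d\omega,\qquad\sigma>0. \tag{1}$$
The same formula recovers $\ln|X(\sigma)|$ from $\ln|X(j\omega)|$ when $X$ has no zeros or poles in the open right half plane. If $Y(0)=0$, dividing (1) by $\sigma$ and letting $\sigma\to0$ gives
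$$Y'(0)=\frac2\pi\int_0^\infty\frac{\mathrm{Re}\,Y(j\omega)}{\omega^2}\,d\omega. \tag{2}$$

A stable positive real $Z\not\equiv0$ has a *spectral factor* $\Phi$. This is a stable function without zeros in the open right half plane such that $Z+Z^*=2\Phi\Phi^*$. It is outer, even if it vanishes on the axis or at infinity. By Beurling's theorem, $\Phi H^2$ is therefore dense in $H^2$ [20].

### B. Passivity

*Signals* are real, locally square integrable, and zero before some finite time. *Operators* map signals to signals, are causal, and map zero to zero. They may be nonlinear and time-varying.

An operator $\mathcal N$ is *passive* if $\int_{-\infty}^\tau y^{\mathsf T}\mathcal N(y)\,dt\ge0$ for all signals $y$ and all $\tau$. For proper transfer matrices this is equivalent to positive realness, the notion used in [1].

## IV. System Description

### A. SDEA under VSIC

Let $v$ and $v_h$ be the motor and end-effector velocities, $F$ the interaction force, and $F_d$ its reference. The model of [1] is
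$$(Ms+B)v=C_m\big[C_f(F_d-F)-v\big]-\alpha F,\qquad F=\Big(B_f+\frac{K_f}s\Big)(v-v_h),$$
with $C_m=P_m+I_m/s$ and $C_f=P_f+I_f/s$. Here $K_f,M,B,P_m,P_f>0$ and $B_f,I_m,I_f\ge0$. Feed-forward cancels the fraction $1-\alpha\in[0,1]$ of the interaction force. The case $B_f=0$ is SEA.

Define the polynomials
$$m=Ms^2+(B+P_m)s+I_m,\qquad f=B_fs+K_f,\qquad p=(P_ms+I_m)(P_fs+I_f),$$
$$n=m+\alpha f=n_2s^2+n_1s+n_0,\qquad d=s^2n+pf.$$
With $u=-v_h$, eliminating $v$ gives
$$F=Zu+TF_d,\qquad Z=\frac{sfm}{d},\qquad T=\frac{pf}{d}. \tag{3}$$
Following [1], put
$$\kappa_1=P_fI_m-BI_f,\qquad\kappa_3=(B+P_m)(\alpha+P_mP_f)-M(P_mI_f+P_fI_m).$$
The passivity conditions will involve the polynomial
$$r(x)=(K_f^2+B_f^2x)(I_m\kappa_1+\kappa_3x)+B_fx\big[(I_m-Mx)^2+(B+P_m)^2x\big]. \tag{4}$$

Several results do not depend on the control architecture. A *device* is any relation $F=Zu+TF_d$ with $Z\not\equiv0$ proper and $T$ strictly proper. It is *stable* if $Z$ and $T$ are.

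### B. Virtual Couplers

The environment supplies a force $F_e$ and receives a velocity $v_e$. A *coupler* is a rule
$$F_d=F_e,\qquad v_e=\mathcal G(u,F_e), \tag{5}$$
where $\mathcal G$ is any operator. Every signal inside the device depends causally on $(u,F_e)$, so $\mathcal G$ may use any measurement. The coupler is *passivating* if the resulting two-port is passive, that is, if
$$E(\tau)=\int_{-\infty}^\tau(uF+F_ev_e)\,dt\ge0$$
for all inputs and all $\tau$.

A *series coupler* has the form $v_e=-u+\mathcal Y(F_e)$. The Voigt coupler of [1] is the series coupler with $\mathcal Y=s/(b_{22}s+k_{22})$.

A force path $F_d=G_{11}u+G_{12}F_e$ with stable filters can be absorbed into the device by replacing $(Z,T)$ with $(Z+TG_{11},TG_{12})$.

## V. Two-Port Passivity with General Couplers

We prepare the main theorem with two lemmas, both concerning the function
$$\varphi(\omega)=\frac{|1-T(j\omega)|^2}{4\,\mathrm{Re}\,Z(j\omega)}.$$
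If $\mathrm{Re}\,Z(j\omega)\equiv0$, we set $\varphi=+\infty$.

**Lemma 1.** *For the device (3),*
$$\mathrm{Re}\,Z(j\omega)=\frac{\omega^2r(\omega^2)}{|d(j\omega)|^2},\qquad\varphi(\omega)=\frac{\omega^2|n(j\omega)|^2}{4\,r(\omega^2)}. \tag{6}$$
*Moreover:*

*(a) $Z$ is positive real if and only if $r\ge0$ on $[0,\infty)$.*

*(b) Every pole of $T$ in the closed right half plane is a pole of $Z$.*

*(c) If $r>0$ on $(0,\infty)$, the device is stable.*

*(d) If $I_m>0$, then $T(0)=1$.*

**Lemma 2.** *Consider a device with $Z$ positive real and $T$ free of poles in the open right half plane. If a series coupler $\mathcal Y$ is passivating, then $\varphi$ is bounded and $\mathcal Y-\mathcal R[\varphi]$ is passive. The converse holds if the device is stable.*

**Theorem 1.** *Consider SDEA under VSIC as in (3), with any series coupler $\mathcal Y$. The system is two-port passive **if and only if** both of the following hold:*

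*(a) There is $\varepsilon>0$ such that $r(\omega^2)\ge\varepsilon\,\omega^2|n(j\omega)|^2$ for all $\omega$.*

*(b) The operator $\mathcal Y-Y_S$ is passive, where $Y_S=\mathcal R[\varphi]$ is a stable filter of order at most three.*

*Remark 1.* Condition (a) involves only the device, and comparing degrees shows that it forces $B_f>0$. When $\kappa_1>0$, it says exactly that $B_f>0$ and $r>0$ on $[0,\infty)$. By (4), it holds whenever $B_f>0$, $\kappa_1>0$ and $\kappa_3\ge0$.

*Remark 2.* For a Voigt coupler with $b_{22},k_{22}>0$, Theorem 1 reduces to the single inequality
$$4b_{22}\,r(\omega^2)\ge(k_{22}^2+b_{22}^2\omega^2)\,|n(j\omega)|^2\quad\text{for all }\omega. \tag{7}$$
Indeed, (7) implies (a), and given (a) it is equivalent to (b). This is the inequality behind Condition (c-ii) of [1, Theorem 5]. The stability, residue and one-port tests in that theorem are thus consequences of (7).

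We now drop the series restriction. For a stable device with $Z$ positive real and spectral factor $\Phi$, define
$$L=[T/\Phi^*]_+,\qquad\Lambda=L-L(0),\qquad G_{21}=\Phi\Lambda^*-T^*,\qquad G_{22}=\mathcal R\big[|\Lambda|^2/4\big]. \tag{8}$$

**Theorem 2.** *A stable device admits a passivating coupler **if and only if** $Z$ is positive real. In that case $G_{21}$ and $G_{22}$ are stable, and*
$$v_e^\circ=G_{21}u+G_{22}F_e \tag{9}$$
*is a passivating coupler. An arbitrary coupler (5) is then passivating **if and only if**, for all inputs and all $\tau$,*
$$\int_{-\infty}^\tau F_e\,(v_e-v_e^\circ)\,dt\ \ge\ -\int_{-\infty}^\tau\Big(\Phi u+\tfrac12\Lambda F_e\Big)^2dt. \tag{10}$$

*Remark 3.* For a stable device (3), a passivating coupler exists exactly when $r\ge0$ on $[0,\infty)$. This allows $B_f=0$. For instance, SEA with $\kappa_1,\kappa_3>0$ is two-port passive with the coupler (9).

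## VI. Performance Analysis

### A. Stiffness Limits

We need a notion of stiffness that also applies to nonlinear couplers.

**Definition 1.** A *loading test* starts from rest at $t=0$ and applies a ramp $F_e=\rho t$, with $\rho>0$, together with any bounded $u$. The *compliance* in the test is
$$c=\liminf_{t\to\infty}\frac{\delta(t)}{F_e(t)},\qquad\delta(t)=\int_0^t(v_e-v_h)\,dt'.$$
The *quasi-static stiffness* is $1/c$.

Consider a stable linear coupler $v_e=h_{21}u+h_{22}F_e$ with $h_{21}(0)=-1$ and $h_{22}(0)=0$. Then
$$\delta=\frac{1+h_{21}}s\,u+\frac{h_{22}}s\,F_e=h_{22}'(0)\,\rho t+O(1), \tag{11}$$
so every test gives $c=h_{22}'(0)$. If $T(0)=1$ and $c>0$, a rigid virtual wall is felt as the impedance $Z-Th_{21}/h_{22}\sim1/(cs)$ as $s\to0$. For the Voigt coupler $1/c=k_{22}$, the quantity maximized in [1].

**Theorem 3.** *Consider a stable device with $Z$ positive real and $T(0)=1$.*

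*(a) If $\varphi$ is bounded, every passivating series coupler satisfies, in every loading test,*
$$c\ \ge\ \frac1{k_S}:=\frac2\pi\int_0^\infty\frac{\varphi(\omega)}{\omega^2}\,d\omega.$$
*Equality holds for the passivating coupler $Y_S=\mathcal R[\varphi]$.*

*(b) Every passivating coupler satisfies, in every loading test,*
$$c\ \ge\ \frac1{k_G}:=\frac12\Big\|\frac\Lambda s\Big\|^2.$$
*Equality holds for the coupler (9).*

*(c) For every $\sigma>0$,*
$$\frac1{k_G}\ge\frac{(1-T(\sigma))^2}{\sigma Z(\sigma)}.$$

### B. Closed Forms for VSIC

For the rest of this section, the device is (3) and
$$r(x)>0\quad\text{for all }x\ge0. \tag{12}$$
This forces $I_m>0$ and $\kappa_1>0$, so Theorem 3 applies by Lemma 1. Let $q=\sum_iq_is^i$ be the Hurwitz polynomial with $q_0>0$ and $|q(j\omega)|^2=r(\omega^2)$.

**Theorem 4.** *Assume (12).*

*(a) If $B_f>0$, then*
$$k_S=\frac{4(q_1q_2-q_0q_3)}{n_1^2-2n_0n_2+n_2^2q_1/q_3+n_0^2q_2/q_0},\qquad Y_S=\frac{s(y_2s^2+y_1s+y_0)}{q(s)},$$
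*where $y_0=q_0/k_S$, $y_1=(y_0q_1-n_0^2/4)/q_0$ and $y_2=n_2^2/(4q_3)$. Moreover,*
$$\frac1{k_G}=\frac12\left\|\Big[\frac{n\,f^*m^*}{f\,m\,q^*}\Big]_+\right\|^2. \tag{13}$$

*(b) If $B_f>0$ and $\alpha=0$, then with $\lambda=K_f/B_f$,*
$$k_G=\frac{q(\lambda)^2}{\lambda\,m(\lambda)^2}=K_f\exp\left(\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+\omega^2}\,\ln\frac{r(\omega^2)}{B_f\,\omega^2|m(j\omega)|^2}\,d\omega\right).$$
*In particular, $k_G>K_f$ if also $\kappa_3\ge0$.*

*(c) If $B_f=0$ and $\kappa_3>0$, then with $z=\sqrt{I_m\kappa_1/\kappa_3}$,*
$$\frac1{k_G}=\frac1{K_f}+\frac{\alpha^2(B+P_m)(Mz^2+I_m)}{\kappa_3\,m(z)^2}.$$

For $B_f>0$, let $k_V$ be the supremum of $k_{22}$ over passivating Voigt couplers. The three classes are nested, so $k_V\le k_S\le k_G$.

**Corollary 1.** *Among devices satisfying (12) with $B_f>0$, there is a family along which $k_V$ stays bounded and $k_S\to\infty$. There is another, with $K_f$ fixed, along which $k_S\to0$ and $k_G>K_f$.*

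### C. Absolute Stability and Force Filtering

We next quantify two relaxations of the problem. The first replaces passivity with Llewellyn's absolute stability criterion. For a stable series coupler $Y$, under (12), this criterion reads $2\,\mathrm{Re}\,Z\;\mathrm{Re}\,Y\ge|T|-\mathrm{Re}\,T$ on the imaginary axis.

**Proposition 1.** *Assume (12) and $B_f>0$. Over stable rational series couplers that satisfy Llewellyn's criterion, the infimum of the compliance is*
$$\frac1{k_A}=\frac1\pi\int_0^\infty\frac{|T(j\omega)|-\mathrm{Re}\,T(j\omega)}{\omega^2\,\mathrm{Re}\,Z(j\omega)}\,d\omega\ <\ \frac1{k_S}.$$

The second relaxation allows $F_d=G_{12}F_e$. Let $k(\gamma)$ be the supremum of $k_G$ for the device $(Z,TG_{12})$, taken over stable $G_{12}$ with $G_{12}(0)=1$ and $\|G_{12}\|_\infty\le\gamma$.

**Proposition 2.** *Assume (12) and $B_f>0$, and put $\omega_c=B_fP_mP_f/M$. As $\gamma\to\infty$,*
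$$4-o(1)\ \le\ \frac{k(\gamma)}{\gamma B_f\,\omega_c}\ \le\ \frac{27}4+o(1).$$

## VII. Numerical Evaluations

We use the parameters of [1, Table I] in SI units: $K_f=362$, $B_f=0.05$, $M=6.399\times10^{-4}$, $B=0.169$, $P_m=0.28$, $I_m=100$, $P_f=40$ and $I_f=70$. Then $\kappa_1=3988.17$ and $\kappa_3\approx2.4567+0.449\alpha$, so (12) holds.

The Voigt values in Table I are quoted from [1, Table II]. The other values are evaluations of Theorem 4.

**Table I.** Largest stiffness under two-port passivity, in N·m/rad

| Device | Voigt, $k_V$ | Series, $k_S$ | General, $k_G$ |
|---|---|---|---|
| SDEA, $\alpha=1$ | 408.5 | 587.4 | 736.5 |
| SDEA, $\alpha=0$ | 367.0 | 567.3 | 723.0 |
| SEA ($B_f=0$), $\alpha=1$ | infeasible | infeasible | 334.0 |
| SEA ($B_f=0$), $\alpha=0$ | infeasible | infeasible | 362.0 |

In the first row, the optimal series coupler is
$$Y_S\approx\frac{s\,(7.154\times10^{-4}s^2+1.0887\,s+389.20)}{1.43086\times10^{-4}s^3+0.482883\,s^2+776.563\,s+228610}.$$
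The projection in (13) is $\sum_ia_i/(s+\sigma_i)$, with $\sigma_i\approx7240,\ 350.84\pm182.18j$ and $a_i\approx6.2507,\ -0.13039\pm0.97886j$. Its squared norm is $\sum_{i,l}a_ia_l/(\sigma_i+\sigma_l)\approx2.7154\times10^{-3}$.

The two optimal couplers gain 44% and 80% over the best Voigt coupler, with the same hardware, gains and free-motion impedance $Z$. Both also exceed the 432.0 N·m/rad that [1] obtains under the weaker requirement of absolute stability.

## VIII. Discussion

### A. The Role of Physical Damping

The necessity of $B_f>0$, proved in [1] for Voigt couplers, extends to every series coupler. Theorem 2 shows that it comes from sending the end-effector velocity to the environment unfiltered.

For SEA with $\alpha=0$, the optimal coupler (9) reduces to $v_e=v$, the collocated feedback of [9], [10]. It attains the bound $K_f$ of [7]. For SEA with $\alpha=1$ and the parameters above, a virtual spring driven directly by the end-effector is limited by [4] to
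$$\frac{K_fI_m\kappa_1}{I_m\kappa_1+K_f(P_mI_f+P_fI_m)}\approx77.9\ \text{N·m/rad}.$$
The coupler (9) reaches 334.0 N·m/rad and keeps the system passive with every passive environment.

### B. Nonlinear Couplers

Within the class (5), Theorem 3 shows that switching and adaptive damping cannot raise the quasi-static stiffness above that of a fixed linear filter. A precharged energy tank does not raise $k_G$ either. Weakening passivity to $E(\tau)\ge-E_0$ only subtracts $E_0$ from the right side of (10), which does not affect the proof of Theorem 3(b).

### C. Limitations

The optimal couplers depend on the model and lie on the boundary of passivity, so an implementation needs a margin. Sampling, delay and saturation are outside the model, and we report no experiments. Proposition 2 determines the benefit of force filtering only up to an asymptotic factor of $27/16$.

## IX. Conclusion

We have extended the two-port passivity theorem of [1] from the Voigt coupler to all series couplers and, for stable devices, to all causal couplers that preserve the environment force. Under (12), an explicit linear coupler attains the stiffness limit of each class that contains a passivating coupler. Open problems include the exact constant in Proposition 2 and the corresponding limits for sampled or uncertain devices.

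## Appendix

**Proof of Lemma 1.** From (3),
$$\frac1Z=\frac sf+\frac{p+\alpha s^2}{sm},\qquad1-T=\frac{s^2n}d=WZ,\qquad W:=\frac sf+\frac{\alpha s}m.$$
At $s=j\omega$, the two terms of $1/Z$ have real parts $B_f\omega^2/|f|^2$ and $(I_m\kappa_1+\kappa_3\omega^2)/|m|^2$. Hence $\mathrm{Re}(1/Z)=r/|fm|^2$. Multiplying by $|Z|^2$ gives the first formula in (6), and the second follows.

Outside the open left half plane, $1/Z$ can have poles only at infinity and at zero. A pole at infinity occurs only for $B_f=0$, through the term $s/K_f$. At zero there are two cases.

- If $I_f>0$, there is a simple pole. Its residue is $I_f$ when $I_m>0$ and $P_mI_f/(B+P_m)$ when $I_m=0$.
- If $I_f=0$, the value of $1/Z$ is $P_f$ when $I_m>0$ and $(\alpha+P_mP_f)/(B+P_m)$ when $I_m=0$.

All these numbers are positive. So $1/Z$, and with it $Z$, is positive real exactly when $r\ge0$ on $[0,\infty)$. This is (a). It also follows that $Z$ has no pole at zero.

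The function $W$ has no finite pole in the closed right half plane, which gives (b). If $r>0$ on $(0,\infty)$, then $1/Z$ has no zero on the imaginary axis, so the proper positive real function $Z$ is stable. Together with (b), this gives (c). If $I_m>0$, then $W(0)=0$, which gives (d). ∎

**Proof of Lemma 2.** Let the coupler be passivating, and let $u$ and $F_e$ have compact support. The supplied power
$$\dot E=u\,(Zu)+u\,\big((T-1)F_e\big)+F_e\,\mathcal Y(F_e)$$
is integrable and has compact support. For $\sigma>0$, integration by parts gives $\int e^{-2\sigma t}\dot E\,dt=2\sigma\int e^{-2\sigma t}E\,dt\ge0$. By Parseval's identity on the line $s=\sigma+j\omega$,
$$\int e^{-2\sigma t}F_e\,\mathcal Y(F_e)\,dt\ \ge\ -\frac1{2\pi}\int\Big(\mathrm{Re}\,Z\,|\hat u|^2+\mathrm{Re}\big[\overline{\hat u}\,(T-1)\hat F_e\big]\Big)d\omega.$$

The left side does not depend on $u$, and $Z$ and $T$ are bounded on this line. By density, the inequality holds for every conjugate-symmetric $\hat u\in L^2$. Since $Z\not\equiv0$ is positive real, $\mathrm{Re}\,Z>0$ on the line. Choose $\hat u=(1-T)\hat F_e/(2\,\mathrm{Re}\,Z)$ for $|\omega|\le A$ and $\hat u=0$ elsewhere. Let $A\to\infty$, and then let $\sigma\to0$ using Fatou's lemma. The result is
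$$\int F_e\,\mathcal Y(F_e)\,dt\ \ge\ \frac1{2\pi}\int\varphi(\omega)\,|\hat F_e(j\omega)|^2d\omega. \tag{14}$$

The left side is finite, so $\varphi\not\equiv\infty$, and $\varphi$ is a nonnegative even rational function. Take $F_e$ to be a rectangular pulse. If $\varphi$ had a real pole, the right side would diverge for a pulse whose transform is nonzero there. If $\varphi$ were unbounded at infinity, it would grow at least like $\omega^2$, and the right side would again diverge. Hence $\varphi$ is bounded.

The right side of (14) therefore equals $\int F_e\,(\mathcal R[\varphi]F_e)\,dt$. Apply (14) to an arbitrary signal truncated at $\tau$. By causality, $\mathcal Y-\mathcal R[\varphi]$ is passive.

For the converse, the matrix $\begin{bmatrix}Z&T\\-1&\mathcal R[\varphi]\end{bmatrix}$ is stable. On the imaginary axis, its Hermitian part has nonnegative diagonal entries and zero determinant. So it is passive, and adding a passive operator at the second port preserves passivity. ∎

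**Proof of Theorem 1.** Suppose that the system is passive. Taking $F_e=0$ shows that $Z$ is positive real. By Lemma 1, $r\ge0$ on $[0,\infty)$ and $T$ has no poles in the open right half plane. Lemma 2 and (6) now give (a) and (b). The order of $Y_S$ is at most three because $\deg r\le3$.

Conversely, assume (a) and (b). We have $\mathrm{Im}\,n(j\omega)=n_1\omega$ with $n_1>0$, so (a) gives $r>0$ on $(0,\infty)$. By Lemma 1, the device is stable, $Z$ is positive real, and $\varphi\le1/(4\varepsilon)$. The converse part of Lemma 2 applies. ∎

**Proof of Theorem 2.** Taking $F_e=0$ shows that $Z$ must be positive real. Assume that it is.

The function $G_{21}^*=\Phi^*\Lambda-T$ is bounded on the imaginary axis and at infinity. It equals $\Phi^*(\Lambda-T/\Phi^*)$, and by (8) neither factor has a pole in the open left half plane. Hence $G_{21}$ is stable. The function $G_{22}$ is stable by construction.

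Let $E^\circ$ be the energy supplied with the coupler (9), and put $\eta=\Phi u+\frac12\Lambda F_e$. On the imaginary axis,
$$\mathrm{Re}\,Z=|\Phi|^2,\qquad T+G_{21}^*=\Phi^*\Lambda,\qquad\mathrm{Re}\,G_{22}=|\Lambda|^2/4.$$
For square integrable inputs, Parseval's identity therefore gives
$$E^\circ(\infty)=\int_{\mathbb R}\eta^2dt. \tag{15}$$

Fix $\tau$ and the inputs up to time $\tau$, and write $D=\int_{-\infty}^\tau\eta^2dt$. The force $F$ does not depend on the coupler, so (10) says that $E(\tau)-E^\circ(\tau)\ge-D$.

*Sufficiency.* Continue both inputs by zero. Then (15) gives $E^\circ(\tau)=E^\circ(\infty)\ge D$. Hence (10) implies $E(\tau)\ge0$. In particular, (9) is passivating.

*Necessity.* Continue $F_e$ by zero and $u$ by any $u_+\in L^2[\tau,\infty)$. After time $\tau$, both systems receive the same power $uF$. If the coupler is passivating, then
$$0\le E(\infty)=E(\tau)-E^\circ(\tau)+D+\int_\tau^\infty\eta^2dt.$$
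On $[\tau,\infty)$ we have $\eta=\eta_0+\Phi u_+$, where $\eta_0\in L^2$ is determined by the past inputs. By Beurling's theorem, $u_+$ can be chosen to make the last integral arbitrarily small. This proves (10). ∎

**Proof of Theorem 3.** We begin with (b). Since $\Lambda(0)=0$ and $T(0)=1$, we have $G_{21}(0)=-1$ and $G_{22}(0)=0$. By (2), $G_{22}'(0)=\frac12\|\Lambda/s\|^2$. So by (11), the coupler (9) has compliance $1/k_G$.

Now take any passivating coupler and any loading test. The signal $\eta$ is bounded, because $\Phi$ and $\Lambda/s$ are stable and $u$ and $\dot F_e$ are bounded. By (10),
$$J(\tau):=\int_0^\tau t\,(v_e-v_e^\circ)\,dt\ge-C\tau$$
for some constant $C$. For $\tau\ge1$, integration by parts gives
$$\int_1^\tau(v_e-v_e^\circ)\,dt=\frac{J(\tau)}\tau-J(1)+\int_1^\tau\frac{J(t)}{t^2}\,dt\ \ge\ -C-J(1)-C\ln\tau.$$
Thus $\delta(\tau)\ge\rho\tau/k_G-O(\ln\tau)$, and $c\ge1/k_G$.

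For (a), compare with the series coupler $Y_S$ instead of (9). Lemma 2 shows that $Y_S$ is passivating and that $J\ge0$, so the same integration by parts applies. If $\varphi(0)=0$, the compliance of $Y_S$ is $1/k_S$ by (2) and (11). If $\varphi(0)>0$, its deflection grows quadratically, and both $c$ and $1/k_S$ are infinite.

For (c), write
$$\frac{\Phi^*\Lambda}s=\frac{T-1}s+\frac{1+G_{21}^*}s.$$
The first term on the right lies in $H^2$, and the second is orthogonal to $H^2$. Pairing an element of $H^2$ with $1/(s+\sigma)$ evaluates it at $\sigma$. Together with (1), this gives
$$\Big\langle\frac\Lambda s,\frac\Phi{s+\sigma}\Big\rangle=\frac{T(\sigma)-1}\sigma,\qquad\Big\|\frac\Phi{s+\sigma}\Big\|^2=\frac{Z(\sigma)}{2\sigma}.$$
The Cauchy–Schwarz inequality yields (c). ∎

**Proof of Theorem 4.** By (6), we may take $\Phi=sq/d=Zq/(fm)$. Define
$$w=\frac n{fm}=\frac1f+\frac\alpha m,\qquad X_1=\frac{T-1}{s\Phi^*}=\frac{n\,d^*}{d\,q^*},\qquad X_2=w\,\frac{f^*m^*}{q^*}.$$
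The function $\Lambda/s$ is stable and strictly proper. The difference
$$\frac\Lambda s-X_1=\frac{\Lambda-T/\Phi^*}{s}+\frac1{s\Phi^*}$$
has no poles in the open left half plane. Hence $\Lambda/s=[X_1]_+$.

The identity $Z+Z^*=2\Phi\Phi^*$ reads $fm\,d^*-f^*m^*d=-2s\,qq^*$. It gives
$$X_1=X_2-2w\Phi. \tag{16}$$

*(a)* The function $Y_S$ is proper, vanishes at zero, and has a denominator dividing $q$. So it has the stated form. With $x=\omega^2$, the equation $\mathrm{Re}\,Y_S=\varphi$ becomes
$$(y_0-y_2x)(q_1-q_3x)-y_1(q_0-q_2x)=\tfrac14\big[n_0^2+(n_1^2-2n_0n_2)x+n_2^2x^2\big].$$
The constant and quadratic coefficients give $y_1$ and $y_2$. The linear coefficient then determines $y_0$, since $q_1q_2>q_0q_3$ for a Hurwitz cubic. Finally, $1/k_S=Y_S'(0)=y_0/q_0$, which is the stated formula.

Both $X_1$ and $X_2$ have modulus $|n/q|$ on the axis, so they lie in $L^2$ and have equal norms. By (16), they differ by an element of $H^2$, so their components orthogonal to $H^2$ coincide. Hence $\|[X_1]_+\|=\|[X_2]_+\|$, which is (13).

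*(b)* Here $w=1/f$, and the only left half plane pole of $X_2$ is $-\lambda$. Thus
$$[X_2]_+=\frac{f(\lambda)m(\lambda)}{q(\lambda)}\cdot\frac1f.$$
Using $f(\lambda)=2K_f$ and $\|1/f\|^2=1/(2K_fB_f)$ gives the first formula.

The function $q^2/(B_fs^2m^2)$ has no zeros or poles in the open right half plane, and its value at $\lambda$ is $k_G/K_f$. The logarithmic form of (1) gives the second formula. If $\kappa_3\ge0$, the logarithm in the integrand is positive by (4).

*(c)* Now $f=K_f$ and $q=K_fg$, where $g=\sqrt{\kappa_3}\,(s+z)$. Put $N=[m^*/(mg^*)]_+$. Then $[X_2]_+=\alpha N$ and $w\Phi\in H^2$, so (16) gives $\Lambda/s=\alpha N-2w\Phi$.

Since $\Phi=Zg/m$ and $\alpha/m=w-1/K_f$,
$$\langle\alpha N,w\Phi\rangle=\Big\langle\frac{\alpha m^*}{mg^*},w\Phi\Big\rangle=\frac1{2\pi}\int\mathrm{Re}\Big[\Big(w-\frac1{K_f}\Big)w^*Z^*\Big]d\omega=\|w\Phi\|^2-\frac1{2\pi K_f}\int\mathrm{Re}(wZ)\,d\omega.$$
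The function $wZ=(1-T)/s$ is stable, and $s\,wZ\to1$ at infinity. Multiplying (1) by $\sigma$ and letting $\sigma\to\infty$ shows that $\int_{\mathbb R}\mathrm{Re}(wZ)\,d\omega=\pi$. Expanding the square therefore gives
$$\|\Lambda/s\|^2=\alpha^2\|N\|^2+\frac2{K_f}.$$

The function $m^*/(mg^*)$ has squared norm $\|1/g\|^2=1/(2\kappa_3z)$. Its component orthogonal to $H^2$ is $m(-z)/(m(z)g^*)$. Hence
$$\|N\|^2=\frac{1-m(-z)^2/m(z)^2}{2\kappa_3z}=\frac{2(B+P_m)(Mz^2+I_m)}{\kappa_3\,m(z)^2},$$
which proves (c).

If also $\alpha=0$, then $\Lambda=-2s\Phi/K_f$ and $T=1-sZ/K_f$. Substitution in (8) gives $G_{21}=-T$ and $G_{22}=sT/K_f$. So $v_e^\circ=v_h+sF/K_f=v$, as stated in Section VIII. ∎

**Proof of Corollary 1.** For the first family, fix the plant, $\alpha$, a value $\kappa_1>0$, and gains with $BP_m>MI_m>0$. Let $P_f\to\infty$ with $I_f=(P_fI_m-\kappa_1)/B$.

Letting $\omega\to\infty$ in (7) gives $b_{22}\le4B_f$. Setting $\omega=0$ then gives $k_V\le4K_f\sqrt{B_fI_m\kappa_1}/n_0$, a bound that is constant along the family.

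Meanwhile, $\kappa_3$ is affine in $P_f$ with slope $(B+P_m)(P_m-MI_m/B)>0$. So (12) eventually holds, and $r(x)$ increases to infinity for every $x>0$, while $n$ is fixed. By dominated convergence,
$$\frac1{k_S}=\frac1{2\pi}\int_0^\infty\frac{|n(j\omega)|^2}{r(\omega^2)}\,d\omega\to0.$$

For the second family, fix $\alpha=0$ and parameters with $\kappa_1,\kappa_3>0$, and let $B_f\to0$. The last integrand tends to $|m|^2/[K_f^2(I_m\kappa_1+\kappa_3\omega^2)]$, which is not integrable. Fatou's lemma gives $k_S\to0$, while $k_G>K_f$ by Theorem 4(b). ∎

**Proof of Proposition 1.** Llewellyn's criterion says that $\mathrm{Re}\,Y\ge\varphi_A$, where
$$0\le\varphi_A:=\frac{|T|-\mathrm{Re}\,T}{2\,\mathrm{Re}\,Z}=\varphi-\frac{(1-|T|)^2}{4\,\mathrm{Re}\,Z}.$$
If $Y(0)>0$, the compliance is infinite. Otherwise, (2) bounds it below by $1/k_A$. Since $|T|\not\equiv1$, we have $1/k_A<1/k_S$.

To approach the bound, put $\theta=\omega^2/(1+\omega^2)$. The function $\varphi/\theta$ is rational and bounded. So is
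$$\frac{(1+|T|)^2(\varphi-\varphi_A)}\theta=\frac{(1-|T|^2)^2}{4\theta\,\mathrm{Re}\,Z}.$$
Hence $\varphi_A/\theta$ extends to a continuous function of $\theta\in[0,1]$. By the Weierstrass theorem, for each $\varepsilon>0$ there is a real polynomial $P$ with $\varphi_A/\theta\le P(\theta)\le\varphi_A/\theta+\varepsilon$. The coupler $\mathcal R[\theta P(\theta)]$ satisfies the criterion, and by (2) its compliance is at most $1/k_A+\varepsilon$. ∎

**Proof of Proposition 2.** As $\sigma\to\infty$, we have $Z(\sigma)\to B_f$, $\Phi(\sigma)^2\to B_f$ and $T(\sigma)\sim\omega_c/\sigma$.

For the upper bound, apply Theorem 3(c) to $(Z,TG_{12})$ at $\sigma=3\gamma\omega_c$. There $|T(\sigma)G_{12}(\sigma)|\le\gamma T(\sigma)\to\frac13$, uniformly in $G_{12}$. Hence $k(\gamma)\le(\frac{27}4+o(1))\gamma B_f\omega_c$.

For the lower bound, write
$$\frac1T=1+\frac{s^2n}{pf}=\frac s{\omega_c}+Q,$$
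where $Q$ is stable. For large $\gamma$, put $\Omega=\omega_c(\gamma-\|Q\|_\infty)$ and $G_{12}=\Omega/((s+\Omega)T)$. This filter is stable, $G_{12}(0)=1$, and $\|G_{12}\|_\infty\le\Omega/\omega_c+\|Q\|_\infty=\gamma$.

For the device $(Z,\Omega/(s+\Omega))$, formula (8) gives $\Lambda/s=-1/((s+\Omega)\Phi(\Omega))$. Therefore
$$k(\gamma)\ge4\Omega\,\Phi(\Omega)^2=(4+o(1))\,\gamma B_f\omega_c.\qquad∎$$
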